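# A short proof of quasi-optimality for the dynamical approximation of hierarchical Tucker and Tensor-Train tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubich, Rohwedder, Schneider and Vandereycken proved that dynamical approximation by tensors of fixed hierarchical rank is quasi-optimal on bounded time intervals, provided the errors stay small relative to the smallest nonzero singular values of the best approximation. We give a short proof of this theorem and of the curvature estimates behind it. The proof needs no parametrization of the manifold and no formula for the tangent space projector or its derivative. It replaces the curvature constant $48d$, where $d$ is the order of the tensors, by $4$, and it does not require the best approximation to be differentiable in time. Two companion error bounds are also derived, the one for tensor differential equations in a corrected form.

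**Key words.** Dynamical low-rank approximation, hierarchical Tucker format, Tensor Train format, curvature, quasi-optimality.

**AMS subject classifications.** 15A69, 65F99, 65L05

## 1. Introduction

Let $A(t)$, $0\le t\le\bar t$, be a continuously differentiable curve in $\mathcal V=\mathbb R^{n_1\times\dots\times n_d}$, and let $\mathcal M\subset\mathcal V$ be a manifold of tensors of fixed hierarchical Tucker (HT) or Tensor Train (TT) rank. The dynamical approximation of $A$ is the solution of

$$\dot Y(t)=P_{Y(t)}\dot A(t),\qquad Y(0)\in\mathcal M,\tag{1.1}$$

where $P_Y$ projects orthogonally onto the tangent space $\mathcal T_Y\mathcal M$. The main theorem of Lubich, Rohwedder, Schneider and Vandereycken [13, Thm. 5.1] compares $Y(t)$ with a best approximation $X(t)\in\mathcal M$ of $A(t)$. It extends results of Koch and Lubich for matrices [10] and Tucker tensors [11]; see also [1] for the HT format. We reprove it, in a stronger form, as Theorem 4.1. The known proof has two stages, and we simplify both.

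(i) *Curvature.* In [13], a formula for $P_X$ is derived from a gauged parametrization. It is then differentiated along a path on $\mathcal M$, which is constructed from an implicit differential equation and lifted to the parameter space. Later work, still based on formulas for $P_X$, gives global estimates for matrices [15], for TT tensors [2, 3, 4], and for Tucker tensors with constrained cores [2]. For example, [3, Lemma 3.1] has the constants $d-1$ and $2(d-1)$, relative to the harmonic mean of the smallest nonzero singular values of the unfoldings.

Our argument uses one telescoping sum at the point $X$, together with the fact that $k$ independent columns of a matrix of rank $k$ span the other columns. Such sums of nested projectors are familiar from [2, 8, 12], and the column relation is the usual chart for matrices of fixed rank. Combining them makes the contributions of the nodes add up by Pythagoras' theorem. The constants are therefore independent of $d$ and of the tree, which to our knowledge is new.

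(ii) *Error propagation.* For this stage, [13] refers to [10, 11]. There, the optimality condition $P_X(A-X)=0$ is differentiated to obtain a differential equation for $X$ that involves the derivative of the projector. The refined analysis for matrices in [6] also differentiates $X$. We instead estimate the scalar excess $\|Y-A\|^2-\|X-A\|^2$, whose derivative does not contain $\dot X$.

Section 2 fixes the notation and lists the facts we take as known. The curvature estimates are proved in Section 3 and the error bounds in Section 4.

## 2. The manifold of HT tensors of fixed rank

**2.1. Prerequisites.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the operator norm. Two standard facts from linear algebra will be used. First, a perturbation $\mathbf E$ changes each singular value of a matrix by at most $\|\mathbf E\|$ (Weyl's inequality). Second, orthogonal projectors $P,Q$ of equal rank satisfy [7, Thm. 2.6.1]

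$$\|P-Q\|_2=\|(I-P)Q\|_2.\tag{2.1}$$

Let $\tau_r=\{1,\dots,d\}$. For $\alpha\subseteq\tau_r$, the unfolding $\mathbf Z^{(\alpha)}$ of $Z\in\mathcal V$ has the modes in $\alpha$ as row indices and those in $\alpha^c=\tau_r\setminus\alpha$ as column indices. It is a single column for $\alpha=\tau_r$ and a single row for $\alpha=\emptyset$.

A linear operator on $\mathcal V$ *acts on* $\alpha$ if it has the form $\mathbf Z^{(\alpha)}\mapsto\mathbf M\mathbf Z^{(\alpha)}$ for some matrix $\mathbf M$. It then also acts on every superset of $\alpha$. Operators acting on disjoint sets commute.

**2.2. The HT and TT formats.** A dimension tree $T$ consists of the sets obtained by splitting $\tau_r$ recursively into two parts, down to singletons. We use only that $\tau_r\in T$ and that

$$\text{any two nodes of }T\text{ are nested or disjoint.}\tag{2.2}$$

For positive integers $k_\tau$ with $k_{\tau_r}=1$, the tensors of HT rank $(k_\tau)_{\tau\in T}$ form the set

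$$\mathcal M=\{X\in\mathcal V:\ \operatorname{rank}\mathbf X^{(\tau)}=k_\tau\text{ for all }\tau\in T\},$$

which we assume to be nonempty. It is a smooth embedded submanifold of $\mathcal V$ [14], as the formulation of (1.1) already presupposes. No other result on the format is needed. In particular, the proofs apply unchanged to the TT manifold [9], where $T$ consists of the sets $\{i,\dots,d\}$.

For $X\in\mathcal M$ we put $P_X^\perp=I-P_X$ and

$$\sigma(X)=\min_{\tau\in T}\sigma_{k_\tau}(\mathbf X^{(\tau)}),$$

the smallest nonzero singular value among the unfoldings in $T$. Weyl's inequality gives

$$\sigma(Y)\ge\sigma(X)-\|Y-X\|\qquad\text{for }X,Y\in\mathcal M.\tag{2.3}$$

## 3. Tangent space projection and curvature

**3.1. A bound for the normal component.** Fix $X\in\mathcal M$. For $\alpha\subseteq\tau_r$, let $p_\alpha$ act on $\alpha$ by the orthogonal projector onto the column space of $\mathbf X^{(\alpha)}$. Then $p_\alpha X=X$, and

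$$p_\alpha p_\gamma=p_\gamma=p_\gamma p_\alpha\qquad\text{for }\alpha\subseteq\gamma.\tag{3.1}$$

Indeed, $p_\alpha$ acts on $\gamma$ by a matrix that fixes $\mathbf X^{(\gamma)}$, and hence every vector in its column space. This is the first equality, and the second is its adjoint.

By (2.2), the projectors $p_\tau$ with $\tau\in T$ therefore commute. For $\tau\in T$, define the orthogonal projectors

$$g_\tau=(I-p_\tau)\prod_{\nu\in T,\ \nu\subsetneq\tau}p_\nu,\qquad S_\tau=g_\tau\,p_{\tau^c},\qquad N_\tau=g_\tau\,(I-p_{\tau^c}).$$

Note that $g_\tau$ acts on $\tau$ and that $g_\tau X=0$.

**LEMMA 3.1.** *For every $Z\in\mathcal V$,*

$$\sum_{\tau\in T}\|S_\tau Z\|^2\le\|Z\|^2\qquad\text{and}\qquad\|P_X^\perp Z\|^2\le\sum_{\tau\in T}\|N_\tau Z\|^2.$$

*Proof.* (a) List the nodes in order of nondecreasing cardinality, and write $\nu\prec\tau$ if $\nu$ comes before $\tau$. The product of all the $p_\tau$ is $p_{\tau_r}$, so telescoping gives

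$$I-p_{\tau_r}=\sum_\tau(I-p_\tau)\prod_{\nu\prec\tau}p_\nu=\sum_\tau w_\tau g_\tau,$$

where $w_\tau$ is the product of the $p_\nu$ with $\nu\prec\tau$ and $\nu\subseteq\tau^c$. By (3.1), $w_\tau p_{\tau^c}=p_{\tau^c}$, and hence

$$I=p_{\tau_r}+\sum_\tau S_\tau+\sum_\tau w_\tau N_\tau.\tag{3.2}$$

Each summand is a product of commuting orthogonal projectors, so it is an orthogonal projector. Since the summands add up to $I$, their ranges are mutually orthogonal. This proves the first inequality.

(b) We show that every $W$ in the range of $S_\tau$ is tangent to $\mathcal M$ at $X$. By (2.2), each node $\nu$ satisfies

$$\nu\subsetneq\tau,\qquad\text{or}\qquad\nu\subseteq\tau^c,\qquad\text{or}\qquad\nu^c\subseteq\tau^c.$$

By the definition of $S_\tau$ and (3.1), the tensor $X+sW$ is fixed by $p_\nu$ in the first two cases and by $p_{\nu^c}$ in the third. Its $\nu$-unfolding thus has rank at most $k_\nu$. For small $|s|$ the rank cannot drop, so $X+sW\in\mathcal M$ and $W\in\mathcal T_X\mathcal M$.

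The range of $p_{\tau_r}$ consists of the multiples of $X$, which are tangent as well. Applying $P_X^\perp$ to (3.2) and using orthogonality, we get

$$\|P_X^\perp Z\|^2\le\Big\|\sum_\tau w_\tau N_\tau Z\Big\|^2=\sum_\tau\|w_\tau N_\tau Z\|^2\le\sum_\tau\|N_\tau Z\|^2.\qquad\square$$

**3.2. Curvature bounds.** The next result contains [13, Lemma 4.5] with $C=4$, and it places no restriction on the distance between the two tensors.

**LEMMA 3.2.** *Let $X,Y\in\mathcal M$ with $\sigma(X)\ge\rho>0$. Then*

$$\|P_X^\perp(Y-X)\|\le2\rho^{-1}\|Y-X\|^2,\tag{3.3}$$

$$\|P_Y^\perp(Y-X)\|\le3\rho^{-1}\|Y-X\|^2,\tag{3.4}$$

$$\|P_Y-P_X\|_2\le4\rho^{-1}\|Y-X\|.\tag{3.5}$$

*Proof.* Put $E=Y-X$ and $e=\|E\|$. The left-hand sides are at most $e$, $e$ and $1$. We may therefore assume $e\le\rho/2$, $e\le\rho/3$ and $e\le\rho/4$, respectively. Let $\eta=e/(\rho-e)$.

(a) Fix $\tau\in T$. Choose an orthogonal matrix $[\mathbf V_1\ \mathbf V_2]$ such that the $k_\tau$ columns of $\mathbf V_1$ span the row space of $\mathbf X^{(\tau)}$; the block $\mathbf V_2$ may be empty. For any tensor $Z$, write $\mathbf Z_i=\mathbf Z^{(\tau)}\mathbf V_i$. If $g_\tau$ acts by the matrix $\mathbf G$, then

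$$\|S_\tau Z\|=\|\mathbf G\mathbf Z_1\|,\qquad\|N_\tau Z\|=\|\mathbf G\mathbf Z_2\|,\qquad\mathbf G\mathbf Y_i=\mathbf G\mathbf E_i,$$

the last because $g_\tau X=0$.

By Weyl's inequality, $\sigma_{k_\tau}(\mathbf Y_1)\ge\rho-e>0$. The columns of $\mathbf Y_1$ are thus a basis for the column space of $[\mathbf Y_1\ \mathbf Y_2]$, which has rank $k_\tau$. Since $\mathbf X_2=0$, we also have $\|\mathbf Y_2\|\le e$. Consequently, with $^+$ denoting the pseudoinverse,

$$\mathbf Y_2=\mathbf Y_1\mathbf K,\qquad\mathbf K=\mathbf Y_1^+\mathbf Y_2,\qquad\|\mathbf K\|\le\eta.\tag{3.6}$$

(b) Multiplying (3.6) by $\mathbf G$ gives $\|N_\tau E\|\le\eta\|S_\tau E\|$ for every $\tau$. Lemma 3.1 yields

$$\|P_X^\perp E\|\le\eta e=\frac{e^2}{\rho-e},$$

which implies (3.3). For $e\le\rho/3$, (2.3) allows us to exchange $X$ and $Y$ if we replace $\rho$ by $\rho-e$. This gives $\|P_Y^\perp E\|\le e^2/(\rho-2e)$, and hence (3.4).

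(c) Let $W\in\mathcal T_Y\mathcal M$. Differentiate (3.6) along a curve in $\mathcal M$ passing through $Y$ with velocity $W$, keeping $X$ fixed. The matrix $\mathbf K$ is differentiable because $\mathbf Y_1$ has full column rank. We obtain

$$\mathbf W_2=\mathbf W_1\mathbf K+\mathbf Y_1\dot{\mathbf K},\qquad\text{and so}\qquad\|\dot{\mathbf K}\|\le\frac{1+\eta}{\rho-e}\,\|W\|.$$

Multiplying the equation by $\mathbf G$ gives

$$\|N_\tau W\|\le\eta\,\|S_\tau W\|+\frac{1+\eta}{\rho-e}\,\|W\|\,\|S_\tau E\|.$$

Lemma 3.1 and the triangle inequality in $\ell^2(T)$ yield $\|P_X^\perp W\|\le\eta(2+\eta)\|W\|$. For $e\le\rho/4$ we have $\eta\le4e/(3\rho)\le1/3$, so that $\eta(2+\eta)\le4e/\rho$. Now (3.5) follows from (2.1). $\square$

## 4. Approximation properties

We can now prove the main theorem. No regularity of $X(t)$ in $t$ is assumed.

**THEOREM 4.1.** *Let $A:[0,\bar t]\to\mathcal V$ be continuously differentiable with $\|\dot A(t)\|\le\mu$. Let $0<c\le1/16$, and assume that each $A(t)$ has a best approximation $X(t)\in\mathcal M$ with*

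$$\sigma(X(t))\ge\rho>0,\qquad\delta(t):=\|X(t)-A(t)\|\le c\rho.\tag{4.1}$$

*Put $\beta=4\mu/\rho$. Then the solution of (1.1) with $Y(0)=X(0)$ satisfies*

$$\|Y(t)-X(t)\|\le\frac{\beta}{1-4c}\int_0^t\exp(\beta(t-s))\,\delta(s)\,ds\le2\beta\exp(\beta t)\int_0^t\delta(s)\,ds\tag{4.2}$$

*on its interval of existence. This interval contains every $t\le\bar t$ for which the right-hand side is less than $\rho$.*

This gives [13, Thm. 5.1] with $C=4$ and $c=1/16$. It implies the statement with the constants $C=48d$ and $c=1/(96d)$ obtained there.

*Proof.* Write $E=Y-X$, $e=\|E\|$ and $D=A-X$, and consider

$$u=\|Y-A\|^2-\delta^2=e^2-2\langle E,D\rangle,\qquad u(0)=0.$$

(a) Since $X$ is a best approximation, $P_XD=0$. Thus $\langle E,D\rangle=\langle P_X^\perp E,D\rangle$, and (3.3) gives

$$|u-e^2|\le4\rho^{-1}\delta e^2,\qquad\text{hence}\qquad u\ge(1-4c)e^2\ge\tfrac34e^2.\tag{4.3}$$

(b) The function $\delta(t)=\operatorname{dist}(A(t),\mathcal M)$ is Lipschitz continuous, so $u$ is locally Lipschitz. For fixed $t$, the function $s\mapsto\|A(s)-X(t)\|^2-\delta(s)^2$ is nonnegative and vanishes at $s=t$. Therefore $\frac{d}{dt}\delta^2=2\langle D,\dot A\rangle$ for almost every $t$; this is the classical envelope argument, cf. [5]. Since $Y-A=E-D$, we get

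$$\tfrac12\dot u=\langle E,\dot Y-\dot A\rangle-\langle D,\dot Y\rangle.$$

We have $\dot Y=P_YB$ with $B=\dot A$ and $\|B\|\le\mu$. (The letter $B$ will let us reuse the computation in Theorem 4.3.) By $P_XD=0$, (3.4), (3.5) and (4.3),

$$\begin{aligned}\tfrac12\dot u-\langle E,B-\dot A\rangle&=-\langle P_Y^\perp E,B\rangle-\langle(P_Y-P_X)D,B\rangle\\&\le\mu\rho^{-1}(3e^2+4\delta e)\le\beta u+\beta\delta e.\end{aligned}\tag{4.4}$$

(c) Thus $\frac12\dot u\le au+b\,\delta e$ almost everywhere, with $a=b=\beta$. For any $a\in\mathbb R$ and $b\ge0$, this inequality and (4.3) imply, for $\zeta>0$,

$$\frac{d}{dt}\sqrt{\exp(-2at)\,u+\zeta}\le\frac{b}{\sqrt{1-4c}}\exp(-at)\,\delta.$$

Integrating, letting $\zeta\to0$ and using (4.3) again, we obtain

$$e(t)\le\frac{b}{1-4c}\int_0^t\exp(a(t-s))\,\delta(s)\,ds.\tag{4.5}$$

This proves (4.2).

(d) The right-hand side of (4.2) is nondecreasing in $t$. If it is less than $\rho$ at $t_1$, then (2.3) keeps $\sigma(Y)$ bounded away from zero for as long as $Y$ exists in $[0,t_1]$. Since also $\|\dot Y\|\le\mu$, the solution stays in a compact subset of $\mathcal M$ and extends to $[0,t_1]$. $\square$

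Two further bounds are stated in [13]. The first, [13, Thm. 5.2], follows from Lemma 3.2 by the argument of [10], which we include for completeness.

**THEOREM 4.2.** *Let $A=X+R$ on $[0,\bar t]$, where $X$ and $R$ are continuously differentiable and $X(t)\in\mathcal M$. Assume $\sigma(X(t))\ge\rho$, $\|\dot X(t)\|\le\mu$ and $\|\dot R(t)\|\le\varepsilon$, with $\rho,\mu,\varepsilon>0$. Then the solution of (1.1) with $Y(0)=X(0)$ exists and satisfies*

$$\|Y(t)-X(t)\|\le2t\varepsilon\qquad\text{for}\quad t\le\min\Big\{\bar t,\ \frac{\rho}{4\sqrt{\mu\varepsilon}},\ \frac{\rho}{2\varepsilon}\Big\}.$$

*Proof.* With $E=Y-X$ and $e=\|E\|$, we have $\dot E=P_Y\dot R-P_Y^\perp\dot X$ and $P_Y^\perp\dot X=(P_X-P_Y)\dot X$. By (3.4) and (3.5),

$$\langle E,\dot E\rangle\le\varepsilon e+\|P_Y^\perp E\|\,\|P_Y^\perp\dot X\|\le\varepsilon e+12\mu\rho^{-2}e^3.$$

With $\omega=4\sqrt{\mu\varepsilon}/\rho$, the Lipschitz function $e$ thus satisfies $\dot e\le\varepsilon\,(1+(\omega e/\varepsilon)^2)$ almost everywhere. Hence $\arctan(\omega e/\varepsilon)\le\omega t$. For $\omega t\le1$ this gives $e\le\tan(1)\,t\varepsilon\le1.6\,t\varepsilon$. On the stated interval we therefore have $e\le0.8\rho$, and existence follows as in part (d) above. $\square$

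The second bound concerns a tensor differential equation with continuous $F:\mathcal V\to\mathcal V$ and its projection onto $\mathcal M$,

$$\dot A=F(A),\qquad\dot Y=P_YF(Y).\tag{4.6}$$

**THEOREM 4.3.** *Let $A$ and $Y$ solve (4.6) on $[0,\bar t]$. Let $X(t)\in\mathcal M$ be best approximations of $A(t)$ satisfying (4.1) with $0<c\le1/16$, and let $Y(0)=X(0)$. Assume that, along these curves,*

$$\|F(X)\|\le\mu,\qquad\|F(Y)\|\le\mu,\qquad\|F(X)-F(A)\|\le L\|X-A\|,$$

$$\langle F(Y)-F(X),Y-X\rangle\le\lambda\|Y-X\|^2,$$

*where $L\ge0$ and $\lambda\in\mathbb R$. Then, with $\beta=4\mu/\rho$,*

$$\|Y(t)-X(t)\|\le\frac{3\beta+L}{1-4c}\int_0^t\exp((\beta+\lambda)(t-s))\,\delta(s)\,ds\qquad\text{for }0\le t\le\bar t.$$

*Proof.* In the notation of the proof of Theorem 4.1, the estimates (4.3) and (4.4) hold with $B=F(Y)$. If $e>0$, write $\langle E,F(Y)-F(X)\rangle=\ell e^2$. Then $\ell\le\lambda$ and $|\ell|\,e\le2\mu$, so (4.3) gives

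$$\ell e^2=\ell u+\ell(e^2-u)\le\lambda u+2\beta\delta e.$$

Hence $\langle E,B-\dot A\rangle\le\lambda u+(2\beta+L)\delta e$. This also holds if $e=0$, since then $u=0$. Insert this bound into (4.4) and apply (4.5) with $a=\beta+\lambda$ and $b=3\beta+L$. $\square$

**REMARK 1.** Theorem 4.3 does not reproduce the bound printed in [13, Thm. 5.3], which is

$$(2\beta'+L)\exp((5\beta'+\lambda)t)\int_0^t\delta(s)\,ds,\qquad\beta'=C\mu/\rho.$$

Our exponential stays under the integral, and $L$ carries the factor $(1-4c)^{-1}$. The printed bound cannot hold as it stands, because some factor larger than $1$ in front of $L$ is necessary.

To see this, let $\mathcal M$ consist of the $2\times2$ matrices of rank one, and put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad F(Z)=\det(Z)\,(JZ-ZJ).$$

Then $A(t)=\exp(ctJ)\operatorname{diag}(1,c)\exp(-ctJ)$ solves $\dot A=F(A)$. Its best approximation is $X(t)=\exp(ctJ)\operatorname{diag}(1,0)\exp(-ctJ)$, so $\rho=1$ and $\delta=c$. Since $F$ vanishes on $\mathcal M$, we have $Y(t)=X(0)$. The hypotheses hold with $\lambda=0$, $L=\sqrt2\,(1-c)$ and any $\mu>0$.

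The error is $\sqrt2\,|\sin ct|$, with initial slope $Lc/(1-c)$. The printed bound has initial slope $(2\beta'+L)c$, which is smaller when $\mu$ is small. This does not affect the main theorem of [13].
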